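# A Short Proof and a Correction of the Convergence Theorem for the Index Algorithm with Local Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sergeyev and Markin stated that a global minimizer of a one-dimensional Lipschitz problem with nonlinear constraints is a limit point of their index algorithm whenever the scaled local Lipschitz estimate eventually stays above a certain threshold. We give a short proof of this statement with one exception: the case in which the excess over the threshold tends to zero and, in addition, the best feasible value is improved infinitely often. An explicit problem shows that the printed statement is false without this exception. If the threshold is calculated from the true minimum instead of its running estimate, no exception is needed.

**Key words:** Global optimization, nonlinear constraints, index scheme, local tuning, convergence conditions.

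## 1. Introduction

Consider the problem

$$g^*=\min\{g_{m+1}(x):\ x\in[a,b],\ g_s(x)\le 0,\ 1\le s\le m\},\tag{1}$$

where $a<b$, the feasible region is nonempty, and each $g_s$, $1\le s\le m+1$, is Lipschitz on $[a,b]$ with a constant $K_s$. In the index scheme (see [8]), the *index* $\nu(x)$ is the number of the first constraint violated at $x$, or $m+1$ if $x$ is feasible. The solutions of (1) are the zeros of the nonnegative function

$$\varphi(x)=\begin{cases}g_{\nu(x)}(x),&\nu(x)\le m,\\ g_{m+1}(x)-g^*,&\nu(x)=m+1.\end{cases}\tag{2}$$

Sergeyev and Markin [6] combined this scheme with the local tuning of [4]. Their method assigns a characteristic to each interval between trial points and divides an interval with the largest characteristic. Their convergence proof has three parts. It establishes a uniform contraction factor and follows the shrinking intervals around an auxiliary limit point. It then shows that the interval containing a solution has a positive characteristic. Finally, it compares the two intervals. The multidimensional version [7] follows the same plan. General convergence theories for partition methods are developed in [2, 3, 5].

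We bound the largest characteristic directly by a constant times the distance from the new trial to the previous ones. This distance tends to zero for every bounded sequence. When the convergence condition holds with a margin that does not tend to zero, the theorem follows at once, with no auxiliary limit point, nested intervals or contraction factor.

The same distance was used by Vazquez and Bect [9, Lemma 10] for the expected improvement algorithm, and separation of trials is used in [1] for the Piyavskii–Shubert method. Our lower estimate of the characteristic is that of [6], kept in quantitative form.

A vanishing margin is allowed by the statement in [6], but its proof does not cover this case, and the statement can then fail. We therefore cannot prove it exactly as printed. We prove it outside the case where the margin tends to zero and the best feasible value is improved infinitely often. We also prove it without exception when the condition is written in terms of $\varphi$.

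Section 2 recalls the method, Section 3 contains the proof, and Section 4 gives the counterexample. Conclusions are drawn in Section 5.

## 2. Description of the Algorithm

The method of [6] has parameters $r>1$ and $\xi>0$ and starts from $x^0=a$, $x^1=b$. We run it without a stopping rule. Iteration $k\ge1$ is as follows.

**Step 1.** Arrange $x^0,\dots,x^k$ as $a=x_0<\dots<x_k=b$. Put $\nu_i=\nu(x_i)$ and $\Delta_i=x_i-x_{i-1}$. We call $\max\{\nu_{i-1},\nu_i\}$ the *class* of the interval $[x_{i-1},x_i]$. An end whose index equals the class is called *leading*.

**Step 2.** Let the *record* $z^*$ be the least value of $g_{m+1}$ at the feasible trials, if there are any. Put $z_i=g_{\nu_i}(x_i)$ if $\nu_i\le m$, and $z_i=g_{m+1}(x_i)-z^*$ otherwise.

**Step 3.** Let $\mu_s$ be the largest slope $|z_p-z_q|/|x_p-x_q|$ over pairs of trials of index $s$, or $0$ if there is no such pair.

**Step 4.** Put $D_i=|z_i-z_{i-1}|/\Delta_i$ if $\nu_{i-1}=\nu_i$, and $D_i=0$ otherwise. Let $\lambda_i$ be the largest of the following numbers:

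- $D_i$;
- $D_{i-1}$, if $i\ge2$ and $\nu_{i-1}\ge\nu_i$;
- $D_{i+1}$, if $i<k$ and $\nu_i\ge\nu_{i-1}$.

If $s$ is the class of $[x_{i-1},x_i]$ and $X_s$ is the greatest length of an interval of class $s$, put

$$\gamma_i=\mu_s\Delta_i/X_s,\qquad M_i=\max\{\lambda_i,\gamma_i,\xi\},\qquad w_i=rM_i.$$

**Step 5.** Define the characteristic

$$R(i)=\begin{cases}(w_i+D_i^2/w_i)\Delta_i-2(z_{i-1}+z_i),&\nu_{i-1}=\nu_i,\\ 2w_i\Delta_i-4z,&\nu_{i-1}\ne\nu_i,\end{cases}\tag{3}$$

where $z$ is the value from Step 2 at the leading end.

**Step 6.** Let $t=t(k)$ be the least maximizer of $R$, and put

$$x^{k+1}=\frac{x_{t-1}+x_t}{2}-\begin{cases}(z_t-z_{t-1})/(2w_t),&\nu_{t-1}=\nu_t,\\0,&\nu_{t-1}\ne\nu_t.\end{cases}\tag{4}$$

The record cancels in all the slopes above. Hence, with $K=\max\{\xi,K_1,\dots,K_{m+1}\}$,

$$z_i\ge0,\qquad \max\{\xi,D_i\}\le M_i\le K.\tag{5}$$

In particular $D_t<w_t$, so $x^{k+1}$ lies strictly inside the selected interval. By (4), its distance from the previous trials is

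$$d_k=\min_{0\le i\le k}|x^{k+1}-x^i|=\frac{\Delta_t}{2}\Bigl(1-\frac{D_t}{w_t}\Bigr).\tag{6}$$

For any $\varepsilon>0$, the points $x^{k+1}$ with $d_k\ge\varepsilon$ are pairwise at least $\varepsilon$ apart, so $[a,b]$ contains only finitely many of them. Thus $d_k\to0$.

## 3. Sufficient Conditions of Global Convergence

Fix any solution $x^*$ of (1). Let $J=[x_{j-1},x_j]$, $j=j(k)$, be an interval containing it at iteration $k$, and put

$$C_j=\max\Bigl\{\frac{z_i}{|x_i-x^*|}:\ x_i\text{ is a leading end of }J\Bigr\}.\tag{7}$$

If $x_i=x^*$, then $z_i=0$ and we read the quotient as $0$. The sum of the values $z_i$ at the leading ends is at most $C_j\Delta_j$. In particular, $D_j\le C_j$. The convergence condition of [6, Theorem 1] is

$$rM_j>T_j,\qquad\text{where } T_j=C_j+\sqrt{C_j^2-D_j^2}.\tag{8}$$

This includes the case of unequal indices, in which $T_j=2C_j$.

**LEMMA 1.** *At every iteration at which (8) holds,*

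$$0<\frac{(rM_j-T_j)^2}{rK}\,\Delta_j\ \le\ R(j)\ \le\ R(t)\ \le\ 4rK\,d_k.\tag{9}$$

*Proof.* The number $T_j$ is the larger root of $P(w)=w^2-2C_jw+D_j^2$, so (8) gives $P(w_j)\ge(w_j-T_j)^2$. By (3) and (7), $R(j)$ is at least $\Delta_jP(w_j)/w_j$ for equal indices, and at least twice this for unequal ones. Since $w_j\le rK$, the lower bound follows.

Step 6 gives $R(j)\le R(t)$. If $\nu_{t-1}\ne\nu_t$, then $R(t)\le2w_t\Delta_t=4w_td_k$. Otherwise $z_{t-1}+z_t\ge D_t\Delta_t$, and (6) gives

$$R(t)\le (w_t-D_t)^2\Delta_t/w_t=2(w_t-D_t)d_k.$$

In both cases $R(t)\le4rKd_k$. ∎

**THEOREM 1.** *Let $x^*$ be any solution of (1), and let (8) hold for all $k\ge k^*$. Then $x^*$ is a limit point of $\{x^k\}$ unless both of the following occur:*

*(i) the margin $rM_j-T_j$ tends to zero;*

*(ii) the record $z^*$ decreases infinitely many times.*

*If (8) holds for all $k\ge k^*$ with $\varphi(x_i)$ in place of $z_i$ in (7), then $x^*$ is a limit point without exception.*

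*Proof.* Suppose that $x^*$ is not a limit point. Then all trials different from $x^*$ are at distance at least some $\delta>0$ from it, so $\Delta_j\ge\delta$. Since $d_k\to0$, inequality (9) gives (i). This settles every case in which the margin does not tend to zero.

For the remaining assertions we show that eventually $J$ is fixed and $M_j$ does not decrease. Let $z$ be the value at a leading end of $J$. For equal indices we have $z_{j-1}+z_j\le2z+D_j\Delta_j$. Hence, in both cases of (3),

$$R(j)\ge (w_j-D_j)^2\Delta_j/w_j-4z\ge (r-1)^2\xi\delta/r-4z.$$

Now $R(j)\to0$ by (9), and $\Delta_t\le 2rd_k/(r-1)\to0$ by (5) and (6). So there is $h>0$ such that, for all large $k$,

$$z\ge h\ \text{ at each leading end of }J,\qquad \Delta_t<\min\{\delta,\ h/(rK)\}.$$

At these iterations the following holds.

- The point $x^*$ is not a trial, since it would be a leading end with $z=0$. Thus only $J$ contains it.
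- No interval of length at least $\delta$ is divided or created. Hence $J$, $D_j$ and the denominator $X_s\ge\delta$ of $\gamma_j$ stay fixed. Since $\mu_s$ does not decrease, neither does $\gamma_j$.
- A neighbor that contributes a nonzero slope to $\lambda_j$ has ends of equal index, one of which is a leading end of $J$. If it were selected, we would have $R(t)\le2rK\Delta_t-2h<0$, contrary to (9). So its contribution persists, and $\lambda_j$ does not decrease.

Thus $M_j$ is eventually nondecreasing. If (ii) failed, $T_j$ would be eventually constant. The positive margin would then be eventually nondecreasing, contrary to (i). This proves (ii).

Finally, let $\widehat T_j$ be the threshold calculated from $\varphi$, and assume $rM_j>\widehat T_j$ for $k\ge k^*$. Since $\varphi(x_i)\ge z_i$, we have $\widehat T_j\ge T_j$, so (8) holds. If $x^*$ were not a limit point, the preceding argument would apply and $\widehat T_j$ would be eventually constant. The margin would then be bounded below by the positive, eventually nondecreasing quantity $rM_j-\widehat T_j$, again contrary to (i). ∎

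Inequality (9) also gives a rate.

**COROLLARY 1.** *If $rM_j-T_j\ge\eta>0$ for all $k\ge k^*$, then for $n\ge k^*$*

$$e_n:=\min_{0\le i\le n}|x^i-x^*|\le\frac{2r^2K^2(b-a)}{\eta^2\,(n-k^*+1)}.$$

*Proof.* For $k^*\le k\le n$ we have $\Delta_j\ge2e_n$, so (9) gives $d_k\ge\eta^2e_n/(2r^2K^2)$. The $n-k^*+2$ points $x^0,x^{k^*+1},\dots,x^{n+1}$ of $[a,b]$ are pairwise at least this far apart. ∎

## 4. A Test Problem

We show that the exception in Theorem 1 cannot be deleted. This section is not used in the proof above.

**Problem 1.** Let $[a,b]=[-1,25]$ and $m=1$.

*Constraint:* $g_1(x)=\sin x-2$, so every point is feasible.

*Objective function:* $g_2$ is piecewise linear with vertices

$$(-1,1),\quad(0,0),\quad(9,9),\quad(225/17,\,-1),\quad(25,25).$$

*Solution:* $x^*=225/17$, and it is unique.

Take $r=\xi=2$. Multiplying $g_2$ and $\xi$ by the same positive number changes neither the trials nor the validity of (8), so $\xi$ can also be made arbitrarily small.

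As long as no trial lies in $(9,25)$, all observed objective values equal $|x|$. All slopes are then at most $1$, so $M_i=2$ and $w_i=4$. By (4), an interval $[u,v]$ with $u<0<v$, when selected, is divided at $3(u+v)/8$. The first three such points are $x^2=9$, then $3$, then $3/4$.

From $[-1,3/4]$ on, the reduced denominators of $u$ and $v$ are different powers of two. Indeed, for such a pair the new point has reduced denominator eight times the larger of the two. In particular, the new point is never $0$. Hence $z^*>0$, and there is always an interval $[u,v]$ with $u<0<v$.

The characteristic of this interval is at least

$$4(v-u)-2(v-u-2z^*)>4z^*,$$

whereas that of $J=[9,25]$ is

$$R(j)=64+4-2(34-2z^*)=4z^*.$$

By induction, $J$ is never selected. Therefore $x^*$ is not a limit point.

Nevertheless, for every $k\ge2$ we have $D_j=1$ and

$$C_j=\max\Bigl\{\frac{9-z^*}{72/17},\ \frac{25-z^*}{200/17}\Bigr\}<\frac{17}{8},$$

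so that

$$T_j<\frac{17}{8}+\frac{15}{8}=4=rM_j.$$

Thus (8) holds for all $k\ge2$, and Theorem 1 of [6] fails as printed. The last step of its proof treats the positive number $R(j(k))$ as if it were bounded away from zero once $J$ stops changing. Here $R(j(k))=4z^*$ changes with the record, and it tends to zero by (9).

## 5. Conclusions

When the condition of Sergeyev and Markin holds at all late iterations with a margin that does not tend to zero, their convergence theorem follows directly from the chain of inequalities (9). A monotonicity argument extends it to vanishing margins, provided that the record changes only finitely often or that the condition is written with the exact values of $\varphi$. In the remaining case the algorithm can miss the global minimizer, as Problem 1 shows.
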